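# Large sample theory for the Dirichlet Bayes estimator of a survival function when observations are censored into general sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^p$ with survival function $F_0$. Each $X_i$ is either seen exactly, with conditional probability bounded away from zero, or coarsened at random to a Borel set of positive probability. The shape and entropy of these sets are unrestricted. Let $\hat F_\alpha$ be the Bayes estimator under a Dirichlet process prior whose parameter charges the censoring sets. Under a condition on very small censoring sets, automatic when each subject has finitely many, we show that $\hat F_\alpha-F_0$ is uniformly an average of efficient influence functions plus a remainder of order $(d_n+\log n)/n$. Here $d_n=o(n)$ is an explicit effective number of censoring sets. If $d_n=o(n^{1/2})$, we obtain the exact mean square rate, the law of the iterated logarithm, weak convergence and a Bernstein–von Mises theorem. For weak convergence, the order $o(n^{1/2})$ cannot be relaxed in general. The Susarla–Van Ryzin limit theorems for $\hat F_\alpha$ under right censoring are a special case.

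## 1. Introduction and summary

Susarla and Van Ryzin [21] computed the Bayes estimator $\hat F_\alpha$ of a survival function from right censored data under Ferguson's Dirichlet process prior [6]. In [22] they proved that it is mean square consistent with rate $O(n^{-1})$ and almost surely consistent with rate $O(\log n/n^{1/2})$. For continuous distributions they also proved weak convergence on intervals $(0,T]$ on which the probability of being at risk stays positive. Földes and Rejtő [8] improved the almost sure rate to that of the iterated logarithm, and Kim and Lee [18] proved a Bernstein–von Mises theorem. All of this work uses the product form of the estimator or of the posterior.

For other kinds of censoring the product form is lost. Doss [4] computed $\hat F_\alpha$ by simulation for data censored into general sets. Zhou [25] found a formula for doubly and interval censored data, and showed that the nonparametric maximum likelihood estimator (MLE) need not be a limit of Bayes estimators. Ghosh, Ramamoorthi and Srikanth [11] studied posterior consistency.

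The closest earlier result is Kim's Bernstein–von Mises theorem for double censoring [17]. It rests on identifying the posterior, in that model, with one induced by a Dirichlet prior on the observables. For self-consistent estimators and the MLE, weak convergence was proved under double censoring by Chang [3] and Gu and Zhang [12], and under partial interval censoring by Huang [14]. We know of no earlier limit distribution for $\hat F_\alpha$ even for partly interval censored or middle censored [15] data.

This paper extends the three limit theorems of [22], in sharpened form, to censoring sets of any shape in any dimension, under (A1)–(A3) below. The central result is a finite sample linear representation (Theorem 2.1). When $d_n=o(n^{1/2})$, it yields the mean square, almost sure and weak limit theorems (Theorems 2.2, 3.1 and 4.1), and its proof also gives the limit of the posterior (Theorem 4.3). Theorem 4.2 shows that the condition on $d_n$ is sharp for weak convergence. These results cannot be obtained by comparison with the MLE, which can be inconsistent under our assumptions; see the concluding remarks.

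Several ingredients are borrowed. We use the gamma process calculus of Lo and Weng [19], and a posterior version of Turnbull's self-consistency equation [23]. We bound the numerator and denominator of the posterior separately, as in [9], and perturb the prior as in Castillo and Rousseau [2]. Finner's generalized Hölder inequality [7] takes the place of an entropy condition on the censoring sets.

We now state the model. Let $X_1,X_2,\dots$ be i.i.d. with law $P_0$ on a Borel set $\mathcal X\subset\mathbb R^p$. Write $Pf=\int f\,dP$, let $f_u(x)=1\{x>u\}$ with the inequality read coordinatewise, and put $F_0(u)=P_0f_u$.

Let $\mu$ be a $\sigma$-finite measure on a space of labels $y$, and let $A_y\subset\mathcal X$, with $\{(x,y):x\in A_y\}$ measurable. Put
$$\pi(x)=1-\mu\{y:x\in A_y\}.$$
Independently for different $i$, and given $X_i=x$, the observation $Z_i$ is the exact value $x$ with probability $\pi(x)$. It is a label $Y_i\in dy$ with probability $1_{A_y}(x)\mu(dy)$. This is coarsening at random [13]. Labels with $P_0(A_y)=0$ never occur and are discarded, which changes $\pi$ only on a $P_0$-null set. Sums and products indexed by $j$ run over the censored observations.

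Let $\mathcal D_\alpha$ be the Dirichlet prior with parameter $\alpha$, where $0<a=\alpha(\mathcal X)<\infty$. With $\beta=\alpha+\sum_{\rm exact}\delta_{X_i}$, the posterior and the Bayes estimator are
$$\Pi(dP)\propto\prod_jP(A_{Y_j})\,\mathcal D_\beta(dP),\qquad \hat P=E_\Pi P,\qquad \hat F_\alpha(u)=\hat Pf_u. \tag{1.1}$$
Our assumptions are the following.

**(A1)** $\alpha(A_y)>0$ for $\mu$-almost all $y$.

**(A2)** $\pi(x)\ge\kappa>0$ for all $x\in\mathcal X$.

**(A3)** There are $\varepsilon>0$ and $\theta<1$ such that $\mu\{y:x\in A_y,\ P_0(A_y)\le\varepsilon\}\le\theta\pi(x)$ for all $x$.

Condition (A1) serves only to make (1.1) well defined. Condition (A3) holds whenever $\kappa>1/2$. No continuity is assumed. The effective number of censoring sets is
$$d_n=\int\min\{1,nP_0(A_y)\}\,\mu(dy). \tag{1.2}$$
Since $\int P_0(A_y)\,d\mu\le1$, dominated convergence gives $d_n=o(n)$.

**Remark 1.1.** Suppose that each subject has, independently of $X$, a random family of $\nu<\infty$ disjoint sets. If $X$ falls in one of them, only that set is reported. Then $\mu$ is the mean measure of the family.

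The left side of (A3) is at most the probability that the family contains a set $A$ with $0<P_0(A)\le\varepsilon$. This tends to zero with $\varepsilon$, so (A2) implies (A3). Also $d_n\le E\min(\nu,n)$, which is $o(n^{1/2})$ if $E\nu^{1/2}<\infty$. Thus (A1), (A2) and $E\nu^{1/2}<\infty$ suffice for all our limit theorems. Middle censoring has $\nu=1$ and double censoring has $\nu=2$. In partial interval censoring, $\nu$ is at most one more than the number of inspections.

Throughout, $\Pr$ and $E$ refer to sampling under $P_0$, and $\|\cdot\|_2$ is the $L^2(P_0)$ norm. Positive constants $c,C$ may change from line to line. They depend only on $\kappa,\theta,\varepsilon,p$, and in Lemmas 2.2 and 2.3 only on $\kappa$.

## 2. Mean square consistency with rates

We first obtain an exact decomposition of the posterior and then bound its one nonlinear term.

Let $\mathcal G_\beta$ be the law of the gamma random measure $\Gamma$, whose Laplace transform is $\exp\{-\beta\log(1+g)\}$ for bounded $g$ with $\inf g>-1$. Then $P=\Gamma/\Gamma(\mathcal X)$ has law $\mathcal D_\beta$ and is independent of $\Gamma(\mathcal X)$. We use two standard facts [19], both verified by Laplace transforms.

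**(G1)** If $w$ is bounded and $\inf w>0$, then $\exp\{\Gamma(1-w)+\beta\log w\}\,\mathcal G_\beta(d\Gamma)$ is a probability, under which the measure $w\,d\Gamma$ has law $\mathcal G_\beta$.

**(G2)** $\Gamma(dx)\,\mathcal G_\beta(d\Gamma)=\beta(dx)\,\mathcal G_{\beta+\delta_x}(d\Gamma)$.

Lift the posterior to
$$\Pi(d\Gamma)\propto\prod_j\Gamma(A_{Y_j})\,\mathcal G_\beta(d\Gamma). \tag{2.1}$$
Under (2.1), $P$ has the law (1.1), and $\Gamma(\mathcal X)$ is an independent gamma variable with shape $a+n$. Hence $E_\Pi\Gamma=(a+n)\hat P$.

For bounded $h$, let $P(h\mid A)=P(h1_A)/P(A)$, read as $P_0(h\mid A)$ if $P(A)=0$. Let $P(h\mid Z_i)$ be $h(X_i)$ for an exact observation and $P(h\mid A_{Y_i})$ for a censored one. Define
$$Kh(x)=\int1_{A_y}(x)P_0(h\mid A_y)\,\mu(dy),\qquad Sh=\pi h+Kh.$$
Here $S$ is the information operator of the model, and $S1=1$. With $b(y)=P(h\mid A_y)-P_0(h\mid A_y)$, put
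$$W(h)=\sum_{i}P(h\mid Z_i)-\Gamma h,$$
$$\Delta(h)=\sum_jb(Y_j)-\int\Gamma(A_y)b(y)\,d\mu,\qquad \Delta^*(h)=\sum_jb(Y_j)^2.$$
By Fubini's theorem,
$$\int\Gamma(A_y)b(y)\,d\mu=\Gamma((1-\pi)h)-\Gamma(Kh)=\Gamma h-\Gamma(Sh).$$
This gives the decomposition
$$\Gamma(Sh)=\sum_{i=1}^nP_0(h\mid Z_i)-W(h)+\Delta(h). \tag{2.2}$$

**Lemma 2.1.** *Assume (A1). For bounded $g$ with $\inf g>-1$,*
$$E_\Pi\exp\Big\{\sum_i\log(1+P(g\mid Z_i))-\Gamma g\Big\}=\exp\{-\alpha\log(1+g)\}. \tag{2.3}$$
*In particular, $E_\Pi W(h)=-\alpha h$ for bounded $h$.*

**Proof.** Put $w=1+g$. The left side, multiplied by the normalizing constant of (2.1), equals
$$\prod_{\rm exact}w(X_i)\int e^{\Gamma(1-w)}\prod_j\Gamma(w1_{A_{Y_j}})\,d\mathcal G_\beta .$$
By (G1) this is $e^{-\alpha\log w}$ times the same constant. For the last assertion take $g=th$ and differentiate at $t=0$, which is allowed because $\Gamma(\mathcal X)$ has an exponential moment. ∎

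To bound $\Delta$ we use the *Poisson model*, in which the sample size is Poisson with mean $n$. Put $\lambda_y=nP_0(A_y)$. The exact observations and the labels then form independent Poisson processes with intensities $n\pi\,dP_0$ and $\lambda_y\,\mu(dy)$. Attach independent standard exponential marks $\xi_i$ to the exact observations, and write
$$\rho_y(v)=\min(|v|,v^2/\lambda_y).$$

**Lemma 2.2.** *In the Poisson model, let $g_y(x,s)$ be jointly measurable with $|g_y(x,s)|\le(1+s)1_{A_y}(x)/\kappa$. Let $U_y$ be $\sum_{\rm exact}g_y(X_i,\xi_i)$ minus its expectation. Then*
$$E\exp\Big\{c\int\rho_y(U_y)\,d\mu\Big\}\le e^{Cd_n}.$$

**Proof.** The exponential formula for Poisson processes gives $\log Ee^{tU_y}\le C\lambda_yt^2$ for $|t|\le\kappa/2$. Chernoff's bound then gives $\Pr[\rho_y(U_y)>s]\le2e^{-c_0s}$, with $c_0$ depending only on $\kappa$. Hence $Ee^{c\rho_y(U_y)}\le3$ for $c\le c_0/2$.

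Also $\rho_y(U_y)\le\sum|g_y(X_i,\xi_i)|+2\lambda_y/\kappa$. The same formula therefore gives $\log Ee^{c\rho_y(U_y)}\le C\lambda_y$ for $c\le\kappa/2$. Together these bounds give
$$\log Ee^{c\rho_y(U_y)}\le C\min(1,\lambda_y).$$
Now $U_y$ depends only on the points in $A_y\times(0,\infty)$, and $\mu\{y:x\in A_y\}\le1$ for every $x$. The result follows from Lemma A.1 of the Appendix. ∎

**Lemma 2.3.** *Assume (A1) and (A2). For a sample of size $n$ and any $h$ with $\|h\|_\infty\le1/2$,*
$$E\,E_\Pi\exp\{c(|\Delta(h)|+\Delta^*(h))\}\le6n^{1/2}e^{C(a+d_n)}.$$

**Proof.** A Poisson variable with mean $n$ equals $n$ with probability at least $1/(3n^{1/2})$. The definitions of $\Pi,\Delta,\Delta^*$ involve only the data and not the Poisson mean. It therefore suffices to prove, in the Poisson model and for either sign, that
$$E\,E_\Pi e^{cD}\le e^{C(a+d_n)},\qquad D=\pm\Delta(h)+\Delta^*(h). \tag{2.4}$$

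*Step 1: a reference law.* Let $M_y=\sum_{\rm exact}1_{A_y}(X_i)/\pi(X_i)$, so that $EM_y=\lambda_y$. Put
$$\mathcal R=\{y:M_y\ge\lambda_y/2\},\qquad\mathcal I=\mathcal R^c,\qquad\chi_1=\int\rho_y(M_y-\lambda_y)\,d\mu .$$
On $\mathcal R$ we have $M_y>0$, and hence $M_y\ge1$. On $\mathcal I$ we have $\lambda_y\le4\rho_y(M_y-\lambda_y)$. Given the exact observations, the number $J$ of observed labels in $\mathcal I$ is Poisson with mean
$$\Lambda=\int_{\mathcal I}\lambda_y\,d\mu\le4\chi_1, \tag{2.5}$$
and the labels in $\mathcal R$ form an independent Poisson process.

Define the probability
$$Q(d\Gamma)\propto e^{\Gamma(1-\pi)}\prod_{Y_j\in\mathcal I}\Gamma(A_{Y_j})\,\mathcal G_\beta(d\Gamma).$$
It does not depend on the observed labels in $\mathcal R$. Apply (G2) $J$ times and then (G1). This shows that the $Q$-law of $\pi\,d\Gamma$ is a mixture of laws $\mathcal G_{\beta+\delta_{x_1}+\dots+\delta_{x_J}}$. Thus under $Q$ we may write
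$$\Gamma=\Gamma_0+\Gamma_1,\qquad\Gamma_0=\sum_{\rm exact}\xi_i\,\delta_{X_i}/\pi(X_i), \tag{2.6}$$
where $\Gamma_1$ is independent of the $\xi_i$, and $\Gamma_1\pi$ is a gamma variable with shape $a+J$. Note that $\Gamma_1(\mathcal X)\le\Gamma_1\pi/\kappa$.

Since $\Gamma(1-\pi)=\int\Gamma(A_y)\,d\mu$, we have $d\Pi=L\,dQ/H$, where $H=\int L\,dQ$ and
$$L=L_1\exp\Big\{-\int_{\mathcal I}\Gamma(A_y)\,d\mu\Big\},$$
$$L_1=\prod_{Y_j\in\mathcal R}\frac{\Gamma(A_{Y_j})}{\lambda_{Y_j}}\ \exp\Big\{-\int_{\mathcal R}(\Gamma(A_y)-\lambda_y)\,d\mu\Big\}.$$

*Step 2: the denominator.* Fix $y\in\mathcal R$. By concavity, $\log(1+sw)\ge\kappa w\log(1+s/\kappa)$ for $s\ge0$ and $0\le w\le1/\kappa$. So the Laplace transform of $\Gamma_0(A_y)$ under $Q$ is at most $(1+s/\kappa)^{-\kappa M_y}$, that of a gamma variable with shape $\kappa M_y$ and rate $\kappa$.

Use the formula $\log v=\int_0^\infty(e^{-s}-e^{-sv})\,ds/s$ and the lower bound $\log x-1/x$ for the digamma function. They give
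$$E_Q\log\Gamma(A_y)\ge\log M_y-1/(\kappa M_y).$$
Put $\ell(y)=\log(\lambda_y/M_y)+1/(\kappa M_y)$, which is at most $2/\kappa$ on $\mathcal R$. By Jensen's inequality and (2.6),
$$-\log H\le-E_Q\log L\le\sum_{Y_j\in\mathcal R}\ell(Y_j)+\int_{\mathcal R}(M_y-\lambda_y)\,d\mu+\Lambda+\frac{a+J}\kappa .$$
For $0<t\le\kappa/2$, the exponential formula yields
$$\log E[H^{-t}\mid\text{exact observations}]\le\int_{\mathcal R}\{\lambda_y(e^{t\ell(y)}-1)+t(M_y-\lambda_y)\}\,d\mu+Ct(a+\Lambda).$$

Let $r=M_y/\lambda_y\ge1/2$. Since $e^x\le1+x+x^2$ for $x\le1$, the integrand is at most
$$t\Big\{\lambda_y(r-1-\log r)+\frac{\lambda_y}{\kappa M_y}\Big\}+2t^2\Big\{\lambda_y\log^2r+\frac{\lambda_y}{\kappa^2M_y^2}\Big\}.$$
For $r\ge1/2$, both $r-1-\log r$ and $\frac12\log^2r$ are at most $\min\{|r-1|,(r-1)^2\}$. Moreover $\lambda_y/M_y^2\le\lambda_y/M_y\le2\min(1,\lambda_y)$. The integral is therefore at most $Ct(\chi_1+d_n)$. By (2.5) and Lemma 2.2,
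$$EH^{-t}\le e^{C(a+d_n)}\qquad(0<t\le c). \tag{2.7}$$

*Step 3: the numerator.* Let $H_t=\int e^{tD}L\,dQ$, where $0<t\le\kappa/6$, and put
$$D_{\mathcal R}=\sum_{Y_j\in\mathcal R}(\pm b+b^2)(Y_j)\mp\int_{\mathcal R}\Gamma(A_y)b\,d\mu .$$
Since $|b|\le1$, we have $D\le D_{\mathcal R}+2J+\int_{\mathcal I}\Gamma(A_y)\,d\mu$. Hence $e^{tD}L\le e^{2tJ}e^{tD_{\mathcal R}}L_1$.

By Fubini's theorem we may integrate out the labels in $\mathcal R$ with $\Gamma$ held fixed. The resulting expectation of $e^{tD_{\mathcal R}}L_1$ is
$$\exp\int_{\mathcal R}\Gamma(A_y)\{e^{t(\pm b+b^2)}-1\mp tb\}\,d\mu\le e^{3tV(\Gamma)},$$
where, with $k_y=(h-P_0(h\mid A_y))1_{A_y}$ and $0/0=0$,
$$V(\Gamma)=\int\Gamma(A_y)b^2\,d\mu=\int\frac{(\Gamma k_y)^2}{\Gamma(A_y)}\,d\mu .$$
By the Cauchy–Schwarz inequality, $V$ is subadditive. As $|k_y|\le1_{A_y}$, it follows that $V(\Gamma)\le V(\Gamma_0)+\Gamma_1(\mathcal X)$.

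If $\Gamma_0(A_y)\ge\lambda_y/2$, the integrand of $V(\Gamma_0)$ is at most $2\rho_y(\Gamma_0k_y)$. Otherwise it is at most $\lambda_y/2\le2\rho_y(\Gamma_0(A_y)-\lambda_y)$. Thus $V(\Gamma_0)\le2\chi_2+2\chi_3$, where
$$\chi_2=\int\rho_y(\Gamma_0k_y)\,d\mu,\qquad\chi_3=\int\rho_y(\Gamma_0(A_y)-\lambda_y)\,d\mu .$$
Averaging over the exact observations and their marks, $E\Gamma_0k_y=0$ and $E\Gamma_0(A_y)=\lambda_y$. So Lemma 2.2 applies to $\chi_2$ and $\chi_3$.

Further, $E_Qe^{3t\Gamma_1(\mathcal X)}\le(1-3t/\kappa)^{-(a+J)}\le e^{6t(a+J)/\kappa}$. Integrate out $J$ using (2.5), and then apply Hölder's inequality and Lemma 2.2. This gives
$$EH_t\le e^{Cta}E\exp\{Ct(\chi_1+\chi_2+\chi_3)\}\le e^{C(a+d_n)}\qquad(0<t\le c). \tag{2.8}$$

*Step 4: conclusion.* Fix $t\le1$ for which (2.7) and (2.8) hold. By Jensen's inequality, $E_\Pi e^{t^2D/2}\le(H_t/H)^{t/2}$. The expectation of the right side is at most $(EH_t)^{t/2}(EH^{-t})^{1/2}$, which proves (2.4). ∎

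The posterior may charge $P_0$-null sets. To use (2.2) we must therefore solve $Sh=f$ at every point. Condition (A3) enters only through the next lemma.

**Lemma 2.4.** *Under (A2) and (A3), $S$ is a bijection of the bounded Borel functions. There is a positive kernel operator $\mathcal T$, of norm at most $C$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_2$, such that $|S^{-1}f|\le\mathcal T|f|+C\|f\|_2$ everywhere.*

**Proof.** We have
$$P_0(gKh)=\int P_0(A_y)P_0(g\mid A_y)P_0(h\mid A_y)\,d\mu. \tag{2.9}$$
Thus $K$ is a nonnegative self-adjoint contraction on $L^2(P_0)$, and $S\ge\kappa$ there. So $Sh_0=f$ has a solution in $L^2(P_0)$ with $\|h_0\|_2\le\|f\|_2/\kappa$.

Write $K=K_1+K_2$, where $K_1$ collects the labels with $P_0(A_y)\le\varepsilon$. Then $|K_2h_0|\le\varepsilon^{-1/2}\|h_0\|_2$ everywhere. By (A3), $\pi^{-1}K_1$ has norm at most $\theta$ for $\|\cdot\|_\infty$. It is also self-adjoint on $L^2(\pi\,dP_0)$. Its norm there is at most $\theta$, because Jensen's inequality gives $0\le P_0(gK_1g)\le\theta P_0(\pi g^2)$. Set
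$$\mathcal T=\sum_{k\ge0}(\pi^{-1}K_1)^k\pi^{-1},\qquad h=\sum_{k\ge0}(-\pi^{-1}K_1)^k\pi^{-1}(f-K_2h_0).$$
Then $h$ obeys the stated bound and solves $(\pi+K_1)h=f-K_2h_0$ everywhere. The function $h_0$ solves the same equation in $L^2$, where the solution is unique. Hence $h=h_0$ almost everywhere, $K_2h=K_2h_0$, and $Sh=f$ everywhere.

Finally, if $Sh=0$, then $h=0$ almost everywhere. Hence $Kh=0$ everywhere, and so $h=0$ everywhere. ∎

For bounded $f$ define
$$h_f=S^{-1}(f-P_0f),\qquad\psi_f(Z)=P_0(h_f\mid Z)=E[h_f(X)\mid Z],$$
and write $h_u,\psi_u$ when $f=f_u$. From $S1=1$ and (2.9) we get $E\psi_f=P_0h_f=0$ and
$$\sigma(u,v):=E\psi_u\psi_v=P_0(h_uSh_v)=P_0(h_uf_v). \tag{2.10}$$
By Lemma 2.4, $\psi_u$ is continuous from above in $u$. Suprema over $u$ may therefore be taken over rational points and are measurable.

**Lemma 2.5.** *Assume (A2) and (A3), and let $0<\eta\le1$. There are at most $C\eta^{-2p}$ pairs of indicators $l\le l'$ with $P_0(l'-l)\le\eta^2$ such that each $f_u$ lies between the members of some pair. For each pair there is a function $\omega(Z)$ with $0\le\omega\le C$ and $E\omega^2\le C\eta^2$ such that*
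$$|\psi_f-\psi_l|\le\omega,\qquad|\psi_f-\psi_{l'}|\le\omega\qquad\text{whenever }l\le f\le l'.$$

**Proof.** Bracket the half-lines in each coordinate by open or closed half-lines at marginal quantiles, with gaps of probability at most $\eta^2/p$, and take products. By Lemma 2.4 we may take $\omega=P_0(\mathcal T(l'-l)\mid Z)+C\eta$. ∎

The decomposition and the lemmas now give the main estimate. Put
$$R_n=\sup_u\Big|\hat F_\alpha(u)-F_0(u)-\frac1n\sum_{i=1}^n\psi_u(Z_i)\Big|.$$

**Theorem 2.1.** *Under (A1)–(A3), for all $n\ge2$ and $x\ge0$,*
$$\Pr[\,nR_n>C(a+d_n+\log n+x)\,]\le e^{-x}.$$

**Proof.** For an indicator $f$, let $r(f)=\hat Pf-P_0f-n^{-1}\sum\psi_f(Z_i)$. Take posterior expectations in (2.2) and use Lemma 2.1 to get
$$(a+n)(\hat Pf-P_0f)=\sum_i\psi_f(Z_i)+\alpha h_f+E_\Pi\Delta(h_f).$$
Since $\|h_f\|_\infty\le C$, this gives $n|r(f)|\le Ca+E_\Pi|\Delta(h_f)|$. As $\Delta$ is linear, Lemma 2.3 and Jensen's inequality give
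$$Ee^{cn|r(f)|}\le6n^{1/2}e^{C(a+d_n)}.$$

Use Lemma 2.5 with $\eta=1/n$. If $l\le f_u\le l'$, the positivity of $\hat P$ implies
$$n|r(f_u)|\le n\max\{|r(l)|,|r(l')|\}+n^{-1}+\sum_i\omega(Z_i).$$
Because $\omega$ is bounded and $E\omega\le C/n$, we also have
$$E\exp\Big\{c\sum_i\omega(Z_i)\Big\}\le(1+C/n)^n\le C. \tag{2.11}$$
Apply the Cauchy–Schwarz inequality and sum over the pairs. This gives $Ee^{cnR_n}\le Cn^{2p+1/2}e^{C(a+d_n)}$, and Markov's inequality completes the proof. ∎

By Lemma 2.5, $\{\psi_u\}$ is a uniformly bounded class with polynomial $L^2$ bracketing numbers. Such a class is Donsker, and
$$E\sup_u\Big|n^{-1/2}\sum_i\psi_u(Z_i)\Big|^2\le C; \tag{2.12}$$
see [24, Theorems 2.5.6, 2.14.2 and 2.14.5].

**Theorem 2.2.** *Under (A1)–(A3),*
$$E\sup_u(\hat F_\alpha(u)-F_0(u))^2\le C\{n^{-1}+(a+d_n)^2n^{-2}\}.$$
*If also $d_n=o(n^{1/2})$, then $nE(\hat F_\alpha(u)-F_0(u))^2\to\sigma(u,u)$ uniformly in $u$.*

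**Proof.** The case $n=1$ is trivial. For $n\ge2$, Theorem 2.1 gives $ER_n^2\le C(a+d_n+\log n)^2/n^2$. Combine this with (2.12) for the first assertion, and with Minkowski's inequality for the second. ∎

## 3. Almost sure consistency

The exponential bound in Theorem 2.1 transfers the almost sure behavior of the linear term to $\hat F_\alpha$.

**Theorem 3.1.** *Under (A1)–(A3), almost surely $R_n=O((d_n+\log n)/n)$ and $\sup_u|\hat F_\alpha(u)-F_0(u)|\to0$. If also $d_n=o((n\log\log n)^{1/2})$, then*
$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}\sup_u|\hat F_\alpha(u)-F_0(u)|=\sup_u\sigma(u,u)^{1/2}\quad\text{a.s.}$$

**Proof.** The bound on $R_n$ follows from Theorem 2.1 with $x=2\log n$ and the Borel–Cantelli lemma. A uniformly bounded Donsker class obeys the compact law of the iterated logarithm [5]. In particular,
$$\limsup_n\,(2n\log\log n)^{-1/2}\sup_u\Big|\sum_i\psi_u(Z_i)\Big|=\sup_u\sigma(u,u)^{1/2}\quad\text{a.s.}$$
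The remaining assertions follow, consistency because $d_n=o(n)$. ∎

## 4. Weak convergence of $\hat F_\alpha$

Let $\mathbb G$ be the tight centered Gaussian process with covariance (2.10). Weak convergence is in $\ell^\infty(\mathbb R^p)$.

**Theorem 4.1.** *Assume (A1)–(A3) and $d_n=o(n^{1/2})$. Then $n^{1/2}(\hat F_\alpha-F_0)$ converges weakly to $\mathbb G$, and $\hat F_\alpha$ is asymptotically linear with the efficient influence function.*

**Proof.** The class $\{\psi_u\}$ is Donsker, and $n^{1/2}R_n\to0$ a.s. This proves convergence and linearity.

For bounded $g$ with $P_0g=0$, the submodel $(1+tg)\,dP_0$ has score $P_0(g\mid Z)$. By (2.9),
$$E[\psi_uP_0(g\mid Z)]=P_0(gSh_u)=P_0(gf_u),$$
which is the derivative of the survival probability along the submodel. Since $\psi_u$ is itself such a score, it is the efficient influence function. ∎

We next show that the condition on $d_n$ cannot be weakened in general. Take any $q_k>0$ with $\sum_{k\ge1}q_k=1/2$, and on $(0,\infty)$ put
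$$P_0\{3/2\}=\tfrac12,\qquad P_0\{1/(k+1)\}=q_k,\qquad A_k=\{1/(k+1),\,k+1\},\qquad\mu\{k\}=\tfrac13. \tag{4.1}$$
Let $\alpha$ give equal positive masses to the two points of each $A_k$. Then (A1)–(A3) hold with $\kappa=2/3$ and $\theta=1/2$.

**Theorem 4.2.** *In the model (4.1), $n^{1/2}(\hat F_\alpha(1)-F_0(1))$ has a centered normal limit if and only if $d_n=o(n^{1/2})$. If $q_k\propto k^{-1/\gamma}$ with $0<\gamma<1$, then $ER_n$ has exact order $d_n/n\asymp n^{\gamma-1}$.*

**Proof.** Sufficiency is Theorem 4.1. For the rest, let $s_n=\sum_{nq_k\le1}q_k$, and let $N_n$ count the observations at $3/2$. Let $O_n$ count the $k$ with $nq_k\le1$ for which exactly one $X_i$ lies in $A_k$ and that $X_i$ is censored.

For such $k$, the posterior is invariant under exchange of the two points of $A_k$. Hence $E_\Pi P(f_1\mid A_k)=1/2$. The identity $E_\Pi W(f_1)=-\alpha f_1$ therefore gives
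$$(a+n)\hat F_\alpha(1)\ge N_n+O_n/2. \tag{4.2}$$
Here $N_n$ is binomial $(n,1/2)$, $F_0(1)=1/2$, and
$$EO_n=\frac n3\sum_{nq_k\le1}q_k(1-q_k)^{n-1}\ge\frac{ns_n}{3e}.$$
Resampling one observation changes $O_n$ by at most $2$, and changes it with probability at most $2s_n$. By the Efron–Stein inequality, $\operatorname{Var}O_n\le4ns_n$.

We have $3d_n\le\sum_{m=0}^{n-1}s_m$. So if $d_n$ is not $o(n^{1/2})$, then $ns_n\ge\delta n^{1/2}$ along a subsequence, for some $\delta>0$. Along it, $O_n\ge\delta n^{1/2}/(6e)$ with probability tending to one. By (4.2), along the same subsequence,
$$\liminf\Pr\big[n^{1/2}(\hat F_\alpha(1)-F_0(1))\ge\delta/(24e)\big]>1/2 .$$
This excludes a centered normal limit.

If $q_k\propto k^{-1/\gamma}$, then $ns_n\asymp d_n\asymp n^\gamma$. By (4.2),
$$ER_n\ge E\hat F_\alpha(1)-F_0(1)\ge\frac{EO_n-a}{2(a+n)},$$
and Theorem 2.1 gives the matching upper bound. ∎

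The covariance (2.10) usually has no closed form. The next theorem shows that the posterior reproduces the limit law. Write $F(u)=Pf_u$.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, the bounded Lipschitz distance between the posterior law of $n^{1/2}(F-\hat F_\alpha)$ and the law of $\mathbb G$ tends to zero in probability.*

**Proof.** In this proof, probabilities refer to the joint law of the data and of $\Gamma\sim\Pi$. Put
$$\zeta_n(f)=n^{-1/2}\Big\{\Gamma(f-P_0f)-\sum_i\psi_f(Z_i)\Big\},\qquad w_n(f)=n^{-1/2}W(h_f).$$
We have $\Gamma(\mathcal X)/n\to1$ and $n^{1/2}R_n\to0$ in probability. In view of (2.12), it suffices to prove the assertion for the process $\zeta_n(f_u)$.

Let $\mathcal F_n$ consist of any fixed finite set of the $f_u$, together with the functions $l,l'$ of Lemma 2.5 for $\eta=1/n$. We keep only pairs that enclose some $f_u$. Then $\mathcal F_n$ has $O(n^{2p})$ members, so Lemma 2.3 gives
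$$\max_{f\in\mathcal F_n}\{|\Delta(h_f)|+\Delta^*(h_f)\}=O_P(d_n+\log n)=o_P(n^{1/2}). \tag{4.3}$$
By (2.2), $\zeta_n=-w_n+o_P(1)$ uniformly on $\mathcal F_n$. By the positivity of $\Gamma$ and (2.11),
$$\zeta_n(l)-o_P(1)\le\zeta_n(f_u)\le\zeta_n(l')+o_P(1)$$
uniformly over $l\le f_u\le l'$. It remains to prove conditional finite-dimensional convergence of $w_n$, and its asymptotic equicontinuity on $\mathcal F_n$ for $\|\cdot\|_2$.

*Finite-dimensional laws.* Let $h$ be a finite linear combination of the $h_u$, and put $v_n=n^{-1}\sum P(h\mid Z_i)^2$. The $v_n$ are uniformly bounded, and by (4.3) they tend in probability to $v=E[P_0(h\mid Z)^2]$. Expanding the logarithms in (2.3) with $g=tn^{-1/2}h$ gives, for each real $t$,
$$E_\Pi\exp\{tn^{-1/2}W(h)-t^2v_n/2\}=1+O(n^{-1/2}).$$
The same relation at $2t$ bounds $E_\Pi\exp\{2tn^{-1/2}W(h)\}$. By the Cauchy–Schwarz inequality, $E_\Pi\exp\{tn^{-1/2}W(h)\}\to e^{t^2v/2}$ in probability. This identifies the finite-dimensional limits as those of $\mathbb G$, which has the same law as $-\mathbb G$.

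*Equicontinuity.* Apply Hoeffding's inequality to $(\psi_f-\psi_g)^2$ for all pairs in $\mathcal F_n$, and use (4.3). We obtain a constant $C_1$ and events $\Omega_n$, of probability tending to one, on which
$$n^{-1}\sum_iP(h_f-h_g\mid Z_i)^2\le C_1\max\{\|f-g\|_2^2,n^{-1/3}\}\qquad(f,g\in\mathcal F_n).$$
Let $\delta\ge\max\{\|f-g\|_2,n^{-1/6}\}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, (2.3) gives
$$E_\Pi\big[1_{\Omega_n}e^{s(w_n(f)-w_n(g))}\big]\le2^ae^{C_1s^2\delta^2}\qquad(|s|\le cn^{1/2}).$$
Taking $s=\pm x/(2C_1\delta)$, we find, for large $n$ and $0\le x\le n^{1/4}$,
$$\Pr[\Omega_n,\ |w_n(f)-w_n(g)|>x\delta]\le2^{a+1}e^{-x^2/(4C_1)}. \tag{4.4}$$

For $2^{-k}\ge n^{-1/6}$, choose a $2^{-k}$-net in $\mathcal F_n$ with $O(4^{pk})$ points. Fix $m$, and join each $f\in\mathcal F_n$ through its nearest points in the nets with $k\ge m$. Apply (4.4) as follows:

- with $x=k$ to the $O(16^{pk})$ links between levels $k$ and $k+1$;
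- with $x=\log n$ to the $O(n^{2p})$ links from the finest net to $\mathcal F_n$;
- with $x=m$ to pairs at level $m$ within distance $3\cdot2^{-m}$.

Summing the bounds gives
$$\lim_{m\to\infty}\limsup_{n\to\infty}\Pr\Big[\max_{f,g\in\mathcal F_n,\ \|f-g\|_2\le2^{-m}}|w_n(f)-w_n(g)|>Cm2^{-m}\Big]=0 .$$
Markov's inequality turns this into the required statement about posterior probabilities. ∎

Finally we recover the setting of [22], where (A2) may fail in the right tail.

**Corollary 4.1.** *Consider independent right censoring on $(0,\infty)$ with censoring survival function $G$. If $F_0(T)G(T)>0$ and $\alpha(T,\infty)>0$, then the conclusions of Theorems 2.1, 2.2, 3.1 and 4.1 hold on $(0,T]$ with $d_n\le1$. Neither $F_0$ nor $G$ need be continuous.*

**Proof.** Collapse $(T,\infty)$ to the point $T+1$, and treat every observation exceeding $T$, censored or not, as an exact observation there. The product formula for $\hat F_\alpha$ [21] is unchanged on $(0,T]$ when the data and $\alpha$ are collapsed in this way.

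In the collapsed model, $\mu$ is the censoring law restricted to $(0,T]$, and $A_y=(y,T]\cup\{T+1\}$. Thus $\pi\ge G(T)$, $P_0(A_y)\ge F_0(T)$ and $\alpha(A_y)>0$. Hence (A1)–(A3) hold and $d_n\le1$. ∎

For right censoring alone, these conclusions can also be reached through the known representations of the Kaplan–Meier estimator [16], such as [20]. The corollary shows that the limit theorems of [22] for $\hat F_\alpha$ are contained in ours.

## Concluding remarks

The MLE can fail where $\hat F_\alpha$ is efficient. Let $\mathcal X$ be the countable family of subsets of $[0,2)$ that are finite unions of rational intervals of total length $1/2$, identified with the positive integers. Let $\mu$ be Lebesgue measure on $[0,2)$, and put $A_y=\{x:y\in x\}$. Let $P_0$ be uniform on the four intervals $[k/2,(k+1)/2)$, $0\le k\le3$. Then $\pi=1/2$, $P_0(A_y)=1/4$ and $d_n\le2$. All our limit theorems apply if $\alpha$ charges every point.

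However, some $x^*\in\mathcal X$ contains all the observed labels. Differentiating the log likelihood at a maximizer $\tilde P$ in the direction of $\delta_{x^*}$ gives
$$n^{-1}\sum_j1/\tilde P(A_{Y_j})\le1 .$$
If $\tilde P$ were consistent, the left side would tend to $2$.

The constant in Theorem 2.1 does not depend on $\alpha$. Theorems 2.2 and 4.1 therefore remain true for priors $\alpha_n$ that satisfy (A1) and have total mass $o(n^{1/2})$.

Our assumptions exclude pure interval censoring, and also tails in which the probability of exact observation tends to zero. They exclude censoring sets that have $P_0$-measure zero but occur with positive probability. Such sets arise in bivariate right censoring, where Pruitt's example shows that $\hat F_\alpha$ can be inconsistent [10]. Theorem 4.2 does not say that $d_n=o(n^{1/2})$ is necessary in every individual model, and we do not know whether (A3) can be removed.

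## Appendix

The following is a Poisson form of Finner's inequality [7]. We prove it by the semigroup method used for such inequalities in [1].

**Lemma A.1.** *Let $N$ be a Poisson process with finite intensity $m$, and let $\mu$ be $\sigma$-finite. Let $B_y$ be jointly measurable sets with $\mu\{y:z\in B_y\}\le1$ for every $z$. Let $\varphi_y(N)\ge0$ be jointly measurable and depend only on the points of $N$ in $B_y$. Then*
$$\log E\exp\int\varphi_y(N)\,d\mu\le\int\log Ee^{\varphi_y(N)}\,d\mu .$$

**Proof.** By monotone convergence we may assume that $\mu$ is finite and $\varphi$ is bounded. Give the points of $N$ independent uniform arrival times in $[0,1]$, and let $N_t$ consist of those present at time $t$. This Markov process has the bounded generator
$$\mathcal L\Phi=\int\nabla_z\Phi\,m(dz),\qquad\nabla_z\Phi(\gamma)=\Phi(\gamma+\delta_z)-\Phi(\gamma).$$
Put $\Phi_{y,t}=\log(e^{(1-t)\mathcal L}e^{\varphi_y})$ and $\Psi_t=\int\Phi_{y,t}\,d\mu$. Then $\partial_t\Phi_{y,t}=-\int(e^{\nabla_z\Phi_{y,t}}-1)\,m(dz)$. Consequently, with all functions evaluated at $N_t$,
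$$\frac d{dt}Ee^{\Psi_t}=E\Big[e^{\Psi_t}\int\Big\{e^{\int\nabla_z\Phi_{y,t}\,d\mu}-1-\int(e^{\nabla_z\Phi_{y,t}}-1)\,d\mu\Big\}m(dz)\Big].$$
For fixed $z$, the difference $\nabla_z\Phi_{y,t}$ vanishes unless $z\in B_y$, and these labels have $\mu$-measure at most one. Jensen's inequality, with any missing mass placed at zero, shows that the expression in braces is nonpositive. Thus $Ee^{\Psi_1(N_1)}\le e^{\Psi_0(\emptyset)}$, which is the assertion. ∎
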